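\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Int}{\mathbf{Int}}
\newcommand{\Dum}{\mathbf{Dum}}
\newcommand{\HT}{\mathbf{HT}}
\newcommand{\Cl}{\mathbf{Cl}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\pt}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Finite Two-Signed Calculi with Subformula Property\\
for Intermediate Logics: a Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine which propositional intermediate logics have a
tableau calculus with the signs $\T$ and $\F$, or equivalently an ordinary
sequent calculus, that has the subformula property and consists of finitely
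many correct schematic rules without side conditions. Analytic cut is
allowed, and we treat three formats of rules. With a fixed number of principal
formulas in each rule, we obtain only intuitionistic and classical logic. If a
rule may act on lists of principal formulas but has a fixed number of
branches, we obtain exactly one more logic, that of here-and-there. If a rule
may also open a branch for each member of a list, or for each tuple of members
of a fixed length, we obtain again exactly one more, Dummett logic.
\end{abstract}

\section{Introduction}

In this paper we classify the intermediate logics that have a finite calculus
with the subformula property in the usual object language of tableaux, whose
only signs are $\T$ and $\F$. The rules must be schematic, without side
conditions, and each of them must be correct for the logic. They may have any
number of principal formulas of any depth, they may split or discard contexts,
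and cut may be among them. The subformula property is required only in its
global form: each theorem has some proof made of its own subformulas. We
consider three formats, defined in Section~\ref{sec:def}. The result
(Theorems~\ref{thm:list} and~\ref{thm:bounded}) is the following.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
rules & principal formulas & branches & logics with a calculus\\
\hline
Gentzen rules & fixed number & fixed number & $\Int$, $\Cl$\\
bounded rules & lists & fixed number & $\Int$, $\HT$, $\Cl$\\
list rules & lists & indexed by tuples & $\Int$, $\Dum$, $\HT$, $\Cl$\\
\hline
\end{tabular}
\end{center}
Here $\Int$ and $\Cl$ are intuitionistic and classical logic, $\Dum$ is
Dummett logic, and $\HT$ is the logic of here-and-there, or three-valued
G\"odel logic. Thus, among the continuum of intermediate logics, the two
treated by Gentzen are the only ones with a calculus of his kind. The logic of
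weak excluded middle, the logics of bounded depth $n\geq2$ and the G\"odel
logics with $n\geq 4$ values, for instance, have no such calculus in any of the
three formats.

The question comes from the proof theory of $\Dum$, the logic of linearly
ordered Kripke models~\cite{Dummett}. Sonobe~\cite{Sonobe} gave it a cut-free
sequent calculus by a rule that treats arbitrarily many implications at once,
with one branch for each of them. Rules of this kind were brought to tableaux
by Avellone, Ferrari and Miglioli~\cite{AFM}. Fiorino~\cite{Fiorino} uses one
to obtain the subformula property together with proofs of linear depth. He
stresses the value of keeping to the signs $\T$ and $\F$, and he answers on
experimental grounds the criticism that such \emph{multiple premise rules} have
unbounded size. Calculi that avoid these rules use hypersequents~\cite{Avron}
or give up the subformula property~\cite{AK}. Our list rules are modelled on
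the rule $\F\!\to$ of~\cite{Fiorino}. The classification shows that, within
these formats, its unbounded branching cannot be avoided, and that $\Dum$ is
the only logic for which this branching makes a difference.

Earlier negative results for intermediate logics restrict the shape of the
rules. Paper~\cite{CGT} shows that structural sequent rules added to the
intuitionistic calculus give no new consistent logic, whereas structural
hypersequent rules give infinitely many. Iemhoff~\cite{Iemhoff} and Akbar
Tabatabai and Jalali~\cite{AJ} derive interpolation from the existence of
suitable calculi. By Maksimova's theorem~\cite{Maksimova} it follows that at
most seven intermediate logics have a semi-analytic calculus; see~\cite{GJK}
for a recent survey. A semi-analytic rule has one principal formula and
unrestricted contexts, and cut is not such a rule. Hence that method does not
reach Sonobe's rule or a general schematic rule. On the other hand it does not
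assume the subformula property, so neither result contains the other. For
single logics outside our setting, limits of sequent rules are proved
in~\cite{LopezEscobar} (constant domains) and~\cite{LP} (modal logic S5). On
the positive side, paper~\cite{CLR23} gives conditions under which analytic
cuts suffice, and paper~\cite{CLR21} obtains sequent calculi for many
intermediate logics by relaxing the subformula property.

Our technique is semantical and does not use interpolation. Correct rules need
not be valid on all the frames of a logic, but they are valid on a few small
ones. We construct formulas whose counter models a given calculus cannot
distinguish from these small frames. It follows that the class of frames of the
logic is closed under certain ways of adding a root, and only four logics have
the resulting closure properties. We do not assume that the logic is Kripke
complete.

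\section{Basic definitions and four calculi with the subformula property}
\label{sec:def}

Formulas are built from propositional variables, $\top$ and $\bot$ by $\land$,
$\lor$ and $\to$. We write $\neg A$ for $A\to\bot$ and $\Sub(A)$ for the set of
subformulas of $A$. Empty conjunctions are $\top$ and empty disjunctions are
$\bot$. A \emph{logic} is a set of formulas that includes $\Int$, omits $\bot$
and is closed under modus ponens and substitution.

A \emph{frame} is a partially ordered set; Kripke models and forcing
($\Vdash$) are defined as usual. An \emph{$L$-frame} is a frame on which the
logic $L$ is valid. A \emph{p-morphism} is a monotone map $\pi$ such that
$\pi(u)\leq w$ implies $w=\pi(u')$ for some $u'\geq u$. The \emph{$n$-chain} is
the linear order with $n$ elements. $\Cl$ and $\HT$ are the logics of the
$1$-chain and of the $2$-chain, and $\Dum$ is the least logic containing
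$(p\to q)\lor(q\to p)$. The tree $T_{m,0}$ is a point, and $T_{m,d+1}$ consists
of a root below $m$ disjoint copies of $T_{m,d}$. We use the following known
facts; see~\cite{CZ}, and~\cite{Dummett,DM} for the last one.
\begin{itemize}
\item[(F1)] Disjoint unions, upsets and p-morphic images of $L$-frames are
$L$-frames.
\item[(F2)] If $A\notin L$, then there is a Kripke model in which every world
forces $L$ and some world does not force $A$.
\item[(F3)] $\Int$ is the logic of the trees $T_{m,d}$, with $m\geq2$ and
$d\geq0$.
\item[(F4)] $\Dum$ is the logic of the finite chains, and every logic properly
including $\Dum$ is the logic of one finite chain.
\end{itemize}

A world \emph{realizes} the signed formula $\T A$ if it forces $A$, and
realizes $\F A$ otherwise. It realizes a set if it realizes all its members. A
finite set $S$ of signed formulas is \emph{$L$-consistent} if
\[
\bigwedge\{A\mid \T A\in S\}\to\bigvee\{B\mid \F B\in S\}\ \notin\ L .
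\]
A finite set realized in a model on an $L$-frame is $L$-consistent.

We now define the rules. A rule has finitely many metavariables. Some are
\emph{single}, and the others are partitioned into \emph{lists}. A \emph{term}
is built from metavariables, $\top$ and $\bot$ by the connectives, and contains
metavariables of at most one list. It is a \emph{list term} of that list if it
contains some, and a \emph{single term} otherwise. A \emph{pattern} is a finite
set of signed terms.

An \emph{instantiation} gives the lists $\ell$ pairwise disjoint finite index
sets $I_\ell$. A rule may require some of these to be non-empty. The
instantiation gives a formula to each single metavariable, and a formula $X_i$
to each metavariable $X$ of a list $\ell$ and each $i\in I_\ell$. So a single
term has one \emph{value}, and a term of $\ell$ has a value at each
$i\in I_\ell$. We write $H_i$ for the value at $i$ of a signed list term $H$. A
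pattern denotes the set of all the values of its members.

A \emph{list rule} consists of a pattern, which denotes its \emph{premise}, and
of finitely many \emph{schemes}, possibly none, which produce its
\emph{conclusions}. A scheme of \emph{width} $n\geq0$ consists of lists
$\ell_1,\dots,\ell_n$, not necessarily distinct, a pattern $U$, a pattern $U'$
of list terms, and patterns $V_1,\dots,V_n$, where $V_t$ is made of terms of
$\ell_t$. For each tuple of distinct indices
$j_1\in I_{\ell_1},\dots,j_n\in I_{\ell_n}$ it produces the conclusion
\[
U\ \cup\ \{H_i\mid H\in U',\ i\notin\{j_1,\dots,j_n\}\}\ \cup\
\{H_{j_t}\mid 1\leq t\leq n,\ H\in V_t\}.
\]
Here $U$ stands for the set it denotes, and $i$ ranges over the indices of the
list of $H$. A list rule is \emph{bounded} if all its schemes have width $0$,
so that the number of conclusions is fixed. A bounded rule is a \emph{Gentzen
rule} if its list terms are just metavariables, that is, contexts.

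A \emph{closed proof table} for $S$ is a finite tree of sets with root $S$, in
which each node and its children are the premise and the conclusions of an
instance of a rule. In particular, the leaves are premises of instances without
conclusions. A rule is \emph{correct} for $L$ if every instance with an
$L$-consistent premise has an $L$-consistent conclusion. An \emph{analytic
calculus for $L$} is a finite set of list rules, correct for $L$, such that for
every $A\in L$ the set $\{\F A\}$ has a closed proof table containing only
signed subformulas of $A$.

\begin{remark}
Read $\T\Gamma,\F\Delta$ as $\Gamma\Rightarrow\Delta$ and turn the rules upside
down. Then the Gentzen rules are the schematic sequent rules written with
formula variables and context variables, including axioms, structural rules and
cut. Calculi with single succedents are a special case, and proofs with
multisets or sequences give proofs with sets. Bounded rules can also express
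contexts restricted to given forms, such as negations or implications. If a
calculus derives exactly the sequents valid in $L$, then its rules are
automatically correct. A side condition, such as the atomicity of an axiom, is
harmless whenever the rule remains correct without it.
\end{remark}

The four calculi we need are in Figure~\ref{fig:rules}. There $S$ abbreviates
$\T\Gamma,\F\Delta$, for contexts $\Gamma$ and $\Delta$, and $S_c$ abbreviates
$\T\Gamma$. Each calculus has the common rules and one special rule. The
calculi for $\Int$ and $\Cl$ consist of Gentzen rules, and the rule for $\HT$
is bounded. The rule for $\Dum$, which has one scheme of width $1$, is Sonobe's
rule, called $\F\!\to$ in~\cite{Fiorino}. The existence of such calculi for
$\Int$, $\Cl$ and $\Dum$ is well known; we include a uniform proof.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
\emph{Common rules.} The premises $S,\T A,\F A$ and $S,\T\bot$ and $S,\F\top$
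have no conclusion. For each sign $\sigma$ and connective $\circ$, the premise
$S,\sigma(A\circ B)$ has the conclusion
\[
S,\ \sigma(A\circ B),\ \sigma_1A,\ \sigma_2B
\]
for each row $(\sigma_1,\sigma_2)$ of the truth table of $\circ$ with result
$\sigma$. For $\F(A\to B)$ the row $(\F,\F)$ is added.

\medskip
\emph{Special rules} (with $I\neq\emptyset$).
\[
\Cl:\ \frac{S,\F(A\to B),\F A}{\text{no conclusion}}
\qquad\qquad
\Int:\ \frac{S,\F(A\to B)}{S_c,\T A,\F B}
\]
\[
\HT:\ \frac{S,\{\F(A_i\to B_i),\F A_i\}_{i\in I}}
{S_c,\{\T A_i,\F B_i\}_{i\in I}}
\]
\[
\Dum:\ \frac{S,\{\F(A_i\to B_i)\}_{i\in I}}
{\cdots\mid S_c,\T A_j,\F B_j,\{\F(A_i\to B_i)\}_{i\neq j}\mid\cdots}
\quad(j\in I)
\]
\end{minipage}}
\caption{The four calculi.}
\label{fig:rules}
\end{figure}

\begin{proposition}\label{prop:positive}
The rules of Figure~\ref{fig:rules} form analytic calculi for $\Cl$, $\Int$,
$\HT$ and $\Dum$.
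\end{proposition}

\begin{proof}
For each of the four logics, a set is consistent iff it is realized on one of
the corresponding finite trees or chains. So the common rules and the rules for
$\Cl$ and $\Int$ are correct. If the premise of the rule for $\HT$ is realized
on the $2$-chain, then it is realized at the root, and the other world realizes
the conclusion. For $\Dum$, the last world that forces no $A_i\to B_i$ realizes
one of the conclusions.

The conclusions of each rule contain only subformulas of the premise. Hence it
suffices to show that every \emph{open} set $S$, that is, one without a closed
proof table, is realized at the root of a model of the appropriate kind. We use
induction on the number of subformulas $A$ of $S$ with $\T A\notin S$. By the
common rules, $S$ extends to an open set $S'$ in which each subformula of $S$
has exactly one sign, and the signs agree with the permitted rows. Call
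$A\to B$ \emph{pending} if $\F(A\to B),\F A\in S'$. If nothing is pending, as
must be the case for $\Cl$, then a one-world model realizes $S'$.

Otherwise apply the special rule: to each pending implication separately for
$\Int$, and to all of them together for $\HT$ and $\Dum$. Each application has
an open conclusion. It includes $S'_c$ and some $\T A\notin S'$, so by the
induction hypothesis it is realized at the root $\beta$ of a model. For $\HT$
we may discard all the worlds but $\beta$. Indeed, if $\beta$ forced neither a
subformula $C\to D$ of $S$ nor $C$, then $C\to D$ would be pending and $\beta$
would force $C$. So at $\beta$ the subformulas of $S$ obey the classical
tables.

Put a new root below the disjoint union of the models obtained, and let it
force $p$ iff $\T p\in S'$. Above the new root $S'_c$ is realized everywhere,
and each pending implication fails somewhere. By induction on formulas the new
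root realizes $S'$.
\end{proof}

\section{Correctness on small frames}

A correct rule is merely admissible in $L$. We first find frames on which it is
also valid. Let $Q$ be a finite frame with root $\rho$, and let $\Up(Q)$ be the
Heyting algebra of its upsets. In this algebra $U\to V$ is the set of the
worlds that are not below or equal to a member of $U\setminus V$. We say that
$L$ \emph{represents} $Q$ if $\Up(Q)$ embeds into the Heyting algebra of
formulas modulo equivalence in $L$. In this case $Q$ is an $L$-frame.

The \emph{fork} has a root and two incomparable worlds $\alpha,\beta$ above it.
The \emph{diamond} is the fork with a greatest element $\gamma$ added. The
embeddings in the next lemma are familiar from the theory of projective Heyting
algebras~\cite{BH}.

\begin{lemma}\label{lem:represent}
Let $L$ be a logic.
\begin{itemize}
\item[(i)] If the $n$-chain is an $L$-frame, then $L$ represents it.
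\item[(ii)] If $\neg p\lor\neg\neg p\notin L$, then $L$ represents the fork.
\item[(iii)] If $\neg p\lor\neg\neg p\in L$ and $\Dum\not\subseteq L$, then $L$
represents the diamond.
\end{itemize}
\end{lemma}

\begin{proof}
Since $Q\setminus\{\rho\}$ is the greatest proper upset, a homomorphism on
$\Up(Q)$ is injective as soon as it does not send this upset to $\top$. Below,
$\equiv$ is equivalence in $\Int$.

(i) Let $C_0=\bot$ and $C_j=p_j\lor(p_j\to C_{j-1})$. Then $C_{j-1}$ implies
$C_j$, and $C_j\to C_{j-1}\equiv C_{j-1}$. Hence $C_j\to C_i\equiv C_i$ for
$i<j$. We get a homomorphism by sending the upset with $j<n$ elements to $C_j$
and the whole chain to $\top$. If each $p_j$ is forced exactly at the last $j$
worlds, then $C_{n-1}$ fails at the root. So $C_{n-1}\notin L$.

(ii) If $A\to B\equiv B$ and $B\to A\equiv A$, then the formulas $A\land B$,
$A$, $B$, $A\lor B$, $\top$ obey the tables of $\land,\lor,\to$ for the five
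upsets of the fork. Take $A=\neg p$ and $B=\neg\neg p$. Then
$A\land B\equiv\bot$ and $A\lor B\notin L$.

(iii) Let $p'=p\lor\neg p$, $q'=q\lor\neg q$, $A=p'\to q'$ and $B=q'\to p'$.
Again $A\to B\equiv B$ and $B\to A\equiv A$. Moreover
$\neg(A\land B)\equiv\bot$, because $p'\land q'$ implies $A\land B$. So $\bot$
and the five formulas above obey the tables for the six upsets of the diamond.
Suppose that $A\lor B\in L$. Each of $\neg p$ and $\neg q$ implies
$(p\to q)\lor(q\to p)$. In $L$ so does $\neg\neg p\land\neg\neg q$, since it
makes $p'$ equivalent to $p$ and $q'$ to $q$. By weak excluded middle we get
$\Dum\subseteq L$, a contradiction.
\end{proof}

A \emph{$Q$-instance} of a rule is defined like an instance, except that the
metavariables receive upsets of $Q$ and the terms are evaluated in $\Up(Q)$. A
world realizes $\T U$ if it belongs to $U$, and $\F U$ otherwise.

\begin{proposition}\label{prop:valid}
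Let $L$ represent $Q$ and consider a $Q$-instance of a rule correct for $L$. If
the root realizes the premise, then some world of $Q$ realizes some conclusion.
\end{proposition}

\begin{proof}
Replace the upsets given to the metavariables by formulas representing them. We
get an ordinary instance, in which the value of each term represents its value
in the $Q$-instance. Since the representation is an embedding, the premise, or
a conclusion, is $L$-consistent iff the intersection of its $\T$-signed upsets
is not included in the union of its $\F$-signed upsets. This says that some
world realizes it. Now apply correctness.
\end{proof}

An instance is \emph{over} a set $\Sigma$ of formulas if its premise and its
conclusions contain only signed members of $\Sigma$. All our negative results
use the following criterion. Its use with valuations that respect only some of
the connectives is in the spirit of the semantics of analytic proofs
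in~\cite{LA}.

\begin{lemma}\label{lem:open}
Fix an analytic calculus for $L$, a formula $A$, and a set $S_0$ of signed
formulas with $\F A\in S_0$. Suppose that every instance over $\Sub(A)$ whose
premise is included in $S_0$ has a conclusion that is included in $S_0$ or is
$L$-consistent. Then $A\notin L$.
\end{lemma}

\begin{proof}
Call a set \emph{good} if it is included in $S_0$ or is $L$-consistent. In a
closed proof table for $\{\F A\}$ made of subformulas of $A$, the root would be
good. By the hypothesis and by correctness, every good node would have a good
child. This is impossible in a finite tree.
\end{proof}

We say that $k\geq1$ \emph{bounds} a calculus if each of its rules has at most
$k$ lists, at most $k$ distinct subterms, and schemes of width at most $k$.

\section{Completeness and the construction of new frames}
\label{sec:frames}

We now show that an analytic calculus forces its logic to have many frames. Let
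$Q$ be a finite frame with root $\rho$ and with
$Q^+=Q\setminus\{\rho\}\neq\emptyset$. A finite frame $P$, with $\rho\notin P$,
is a \emph{host} for $Q$ if it includes $Q^+$, with the same order, and the
following holds. For all $v\in Q^+$ and $w\in P$ there are $w',w''\in Q^+$,
both minimal in $P$ if $w$ is, such that
\begin{itemize}
\item[(H1)] $v\leq w'$ iff $v\leq w$;
\item[(H2)] if $v$ is not maximal in $P$, then $w''\leq v$ iff $w\leq v$.
\end{itemize}
In particular, $Q^+$ contains a minimal element $\alpha_0$ of $P$.

Up to Proposition~\ref{prop:frame} we fix a logic $L$ with an analytic calculus
bounded by $k$, a frame $Q$ represented by $L$, and an $L$-frame $P$ that is a
host for $Q$. Let $m$ be the number of minimal elements of $P$.

Informally, the construction goes as follows. We write a formula that describes
a root below many copies of $P$. In each copy, each of certain implications
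$a_e\to b_e$ has exactly one world that forces $a_e$ and not $b_e$, and the
position of these worlds varies from copy to copy. Given an instance of a rule,
we cut its lists down to a small sample and look for a copy in which the worlds
relevant to the sample lie in $Q^+$. There Proposition~\ref{prop:valid}
applies. The difficulty is to make the sample account for the whole lists. For
this we split the name of a copy into two parts $y$ and $z$, as in secret
sharing. No subformula reads both parts directly, and we can deal with them one
after the other.

Let $K=k(k+1)(4k|Q|+1)$. Let $E$ be the disjoint union of sets $E_0$ and $E_1$
with $|E_0|=Km$ and $|E_1|=K|P|$. Let $G$ be the set of the maps $g:E\to P$
that send exactly $K$ members of $E_0$ to each minimal element of $P$, and
exactly $K$ members of $E_1$ to each element of $P$. A \emph{condition} is a
partial map from $E$ to $Q^+$ whose values on $E_0$ are minimal in $P$. Every
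condition defined on at most $K$ elements extends to a member of $G$. Let $Y$
be a set whose size is $|G|$ times the number of conditions, and let $Z$ be the
set of all the maps from $Y$ to $G$.

The model $W$ consists of the root $\rho$ below disjoint copies
$\{\pt{y,z,v}\mid v\in P\}$ of $P$, one for each $(y,z)\in Y\times Z$. It is
convenient to put $\pt{y,z,\rho}=\rho$. We use the variables
\[
q,\qquad r_y\ (y\in Y),\qquad c_z\ (z\in Z),\qquad p_w\ (w\in P),\qquad
a_e,\ b_e\ (e\in E).
\]
The root forces no variable. For $v\in P$ and $g=z(y)$, the world $\pt{y,z,v}$
forces exactly the following variables:
\begin{itemize}
\item $q$, $r_y$, $c_z$, and the $p_w$ with $w\leq v$;
\item the $a_e$ such that $g(e)\leq v$ or $v$ is maximal in $P$;
\item the $b_e$ such that $v\not\leq g(e)$.
\end{itemize}
In this copy, $\pt{y,z,g(e)}$ is the only world that forces $a_e$ and not
$b_e$. Therefore $a_e\to b_e$ and $b_e$ are forced at the same worlds of $W$.

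A set of our variables is \emph{simple} if it contains at most one member of
$\{a_e,b_e\mid e\in E\}$ and does not contain both some $r_y$ and some $c_z$.
Let $\Theta$ be the finite set consisting of
\begin{itemize}
\item the formulas $(a_e\to b_e)\to b_e$, for $e\in E$;
\item all the \emph{clauses} $\bigwedge X\to\bigvee X'$, with $X$ and $X'$
simple, that are forced everywhere in $W$, each in one fixed order and
bracketing.
\end{itemize}
Put $A^*=\bigwedge\Theta\to q$ and $\Sigma=\Sub(A^*)$. All of $\Theta$ is forced
everywhere in $W$, so $\rho\nVdash A^*$. For a formula $B$ let
\[
h_{y,z}(B)=\{v\in Q\mid \pt{y,z,v}\Vdash B\}\in\Up(Q).
\]

\begin{lemma}\label{lem:shape}
We can give each $B\in\Sigma$ an element $e(B)\in E$, a variable
$d(B)\in\{a_{e(B)},b_{e(B)}\}$ and a kind, \emph{row} or \emph{column}, so that
the following hold.
\begin{itemize}
\item[(i)] If $B$ is of row kind, then whether $\pt{y,z,v}$ forces $B$ is
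determined by $y$, $v$ and whether $\pt{y,z,v}$ forces $d(B)$. The same holds
for the column kind, with $z$ in place of $y$.
\item[(ii)] The map $h=h_{y,z}$ commutes with $\top,\bot,\land,\lor$. If
$B=C\to D$ is in $\Sigma$ and $z(y)(e(B))\in Q^+$, then $h(B)=h(C)\to h(D)$.
\end{itemize}
\end{lemma}

\begin{proof}
In $W$, the members of $\Theta$ and their conjunctions are equivalent to
$\top$, the formula $a_e\to b_e$ to $b_e$, and $A^*$ to $q$. Every other member
of $\Sigma$ is the conjunction or the disjunction of a simple set. So the
forcing of each $B$ depends only on the variables of a simple set. Let $d(B)$
be the variable $a_e$ or $b_e$ in this set, or any such variable if there is
none. Give $B$ the column kind if the set contains some $c_z$, and the row kind
otherwise. This proves (i), with $e(a_e\to b_e)=e$.

The first part of (ii) is immediate. There are three kinds of implications in
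$\Sigma$. If $C\to D\in\Theta$, then $h(C)\subseteq h(D)$ and both sides are
$Q$. For $A^*$ both sides are $h(q)$. For $a_e\to b_e$, let $w=z(y)(e)\in Q^+$.
Then $h(a_e)\setminus h(b_e)=\{w\}$, and both sides are
$\{v\in Q\mid v\not\leq w\}$.
\end{proof}

Now fix an instance over $\Sigma$ of a rule of the calculus. A condition $s$
\emph{covers} an index $i$ if $e(B)\in\dom(s)$ whenever $B\in\Sigma$ is the
value at $i$ of a subterm of the rule. It covers the single terms if the same
holds for the values of the single subterms. A \emph{task} is a pair $(H,v)$,
where $H$ is a signed list term of the rule and $v\in Q$. There are at most
$2k|Q|$ tasks. An index $i$ of the list of $H$ \emph{violates} $(H,v)$ at
$(y,z)$ if the formula of $H_i$ is in $\Sigma$ and $\pt{y,z,v}$ does not
realize $H_i$. The next lemma, which provides the sample, is the main step.

\begin{lemma}\label{lem:sample}
There are $y\in Y$, $z\in Z$, a condition $s\subseteq z(y)$ and a set $J$ of
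indices such that:
\begin{itemize}
\item[(i)] $J$ meets every non-empty index set;
\item[(ii)] $s$ covers the single terms and all the members of $J$;
\item[(iii)] for each task, $J$ contains either all the indices that violate it
at $(y,z)$, or at least $k+1$ of them.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J_0$ contain one index from each non-empty index set. Let $s_0$ be a
condition with constant value $\alpha_0$, defined on at most $k(k+1)$ elements,
that covers the single terms and the members of $J_0$.

\emph{Rows.} Fix $y\in Y$ and start from $s=s_0$ and $J=J_0$. For each task
$(H,v)$ in turn, perform the following step $k+1$ times, or until no index can
be chosen.
\begin{quote}
Choose an index $i$, not yet chosen for this task, such that the formula $B$ of
$H_i$ is of row kind and $i$ violates the task at $(y,z)$ for \emph{some} $z$
with $s\subseteq z(y)$. Add $i$ to $J$. Extend $s$ by at most $k$ elements, so
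that it covers $i$ and $i$ violates the task at $(y,z')$ for \emph{every} $z'$
with $s\subseteq z'(y)$.
\end{quote}
We check that the extension exists. Let $e=e(B)$. If $v=\rho$, the violation
does not depend on $z$. If $e\in\dom(s)$, it already holds for every $z'$, by
Lemma~\ref{lem:shape}(i). Otherwise apply the definition of host to $v$ and
$w=z(y)(e)$. Put $s(e)=w'$ if $d(B)=b_e$, and $s(e)=w''$ if $d(B)=a_e$. If
$e\in E_0$ then $w$ is minimal, so $s$ is still a condition. By (H1) or (H2),
the worlds $\pt{y,z,v}$ and $\pt{y,z',v}$ agree on $d(B)$ whenever
$s\subseteq z'(y)$. By Lemma~\ref{lem:shape}(i) they agree on $B$. In all
cases, send to $\alpha_0$ the elements still needed to cover $i$.

Call the outcome $s_y$ and $J_y$. Whenever $s_y\subseteq z(y)$, for each task
the set $J_y$ contains either all the violating indices whose formula is of row
kind, or at least $k+1$ of them. Indeed, the chosen indices violate the task.
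If fewer than $k+1$ were chosen, then no other index of row kind could violate
it under the condition of that moment, and $s_y$ extends that condition.

\emph{Columns.} By the size of $Y$, there are a condition $s_1$ and a set
$Y_1\subseteq Y$ with $|Y_1|\geq|G|$ such that $s_y=s_1$ for all $y\in Y_1$.
Fix $z\in Z$ that maps $Y_1$ onto $G$. Run the same procedure for the column
kind, with $z$ fixed and $y$ varying over $Y$, starting from $s_1$ and the
empty set of indices. We get a condition $s\supseteq s_1$ and a set $J'$ covered
by $s$. Whenever $s\subseteq z(y)$, for each task $J'$ contains either all the
violating indices whose formula is of column kind, or at least $k+1$ of them.

The domain of $s$ has at most $k(k+1)+2\cdot2k|Q|(k+1)k=K$ elements. Hence $s$
extends to some $g\in G$. Choose $y\in Y_1$ with $z(y)=g$ and put
$J=J_y\cup J'$. Since $s_y\subseteq s\subseteq z(y)$, the properties of both
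stages hold at $(y,z)$, and they give (i)--(iii).
\end{proof}

\begin{proposition}\label{prop:unprovable}
$A^*\notin L$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:open} to the set $S_0$ of the signed members of
$\Sigma$ realized by $\rho$ in $W$. Consider an instance over $\Sigma$ whose
premise is included in $S_0$. Take $y,z,s,J$ from Lemma~\ref{lem:sample} and
let $h=h_{y,z}$. Form a $Q$-instance with the index sets $I_\ell\cap J$, by
replacing each formula $B$ given to a metavariable by $h(B)$. The requirements
of non-emptiness are met by Lemma~\ref{lem:sample}(i).

Suppose that a subterm, single or taken at an index in $J$, has the value
$B\in\Sigma$ in the given instance. Then its value in the $Q$-instance is
$h(B)$. This follows by induction on the term from Lemma~\ref{lem:shape}(ii),
because $z(y)(e(B))=s(e(B))\in Q^+$. In particular, $\rho$ realizes the premise
of the $Q$-instance. By Proposition~\ref{prop:valid}, some $v\in Q$ realizes a
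conclusion, produced by some scheme and some tuple of members of $J$.

The same scheme and tuple produce a conclusion $S'$ of the given instance. The
world $\pt{y,z,v}$ realizes the members of $S'$ that come from single terms or
from indices in $J$. Suppose that it does not realize some $H_i\in S'$ with
$i\notin J$. Then $H$ belongs to the part $U$ or $U'$ of the scheme, and $i$
violates $(H,v)$. By Lemma~\ref{lem:sample}(iii), at least $k+1$ members of $J$
violate $(H,v)$. One of them, say $j$, is not in the tuple. So $H_j$ is a
member of $S'$ that comes from an index in $J$ and is not realized, a
contradiction.

Hence $\pt{y,z,v}$ realizes $S'$. If $v=\rho$, then $S'\subseteq S_0$.
Otherwise $S'$ is realized in a model on the $L$-frame $P$, so it is
$L$-consistent.
\end{proof}

From the failure of $A^*$ we extract a frame, in the manner of Jankov's
characteristic formulas~\cite{Jankov}.

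\begin{proposition}\label{prop:frame}
There is an upset $W'$ of a finite disjoint union of copies of $P$ such that
$W'$ contains at least $m$ minimal elements of the union, and $W'$ with a new
root below it is an $L$-frame.
\end{proposition}

\begin{proof}
Take a model given by (F2) for $A^*$. We claim that every world $u$ forcing
$\Theta$ agrees on our variables with a world $\pi(u)$ of $W$.

If $u\nVdash q$, then the clauses $x\to q$, for $x$ any of our variables, show
that $u$ agrees with $\rho$. Let $u\Vdash q$. By the clauses
$q\to\bigvee_yr_y$ and $r_y\land r_{y'}\to\bot$ for $y\neq y'$, the world $u$
forces exactly one $r_y$. Likewise it forces exactly one $c_z$. The clause
\[
q\land\bigwedge\{p_w\mid u\Vdash p_w\}\to\bigvee\{p_w\mid u\nVdash p_w\}
\]
fails at $u$, so it is not in $\Theta$ and fails somewhere in $W$. Hence there
is $v\in P$ such that $u\Vdash p_w$ iff $w\leq v$. Finally, let $d$ be some
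$a_e$ or $b_e$. According as $\pt{y,z,v}$ does or does not force $d$, the set
$\Theta$ contains the clause
\[
r_y\land p_v\to d\lor\bigvee_{z'\neq z}c_{z'}
\qquad\text{or}\qquad
r_y\land d\to\bigvee_{z'\neq z}c_{z'}\lor\bigvee_{w\not\leq v}p_w .
\]
So $u$ agrees with $\pt{y,z,v}$ on $d$, and the claim is proved. The order of
$W$ coincides with inclusion between the sets of forced variables. Therefore
$\pi(u)$ is unique and $\pi$ is monotone.

Some world forces $\Theta$ and not $q$. Among such worlds choose $u_0$ so that
the finite set $W_0=\{\pi(u)\mid u\geq u_0\}$ is minimal under inclusion. Let
$W'=W_0\setminus\{\rho\}$. We show that $\pi$ is a p-morphism from
$\{u\mid u\geq u_0\}$ onto $W_0$. Let $u\geq u_0$.

If $\pi(u)=\rho$, then by minimality every member of $W_0$ is $\pi(u')$ for
some $u'\geq u$. If $\pi(u)=\pt{y,z,v}$ and $v\leq w$ in $P$, choose $e\in E_1$
with $z(y)(e)=w$. Then $u\nVdash b_e$. Since $u\Vdash(a_e\to b_e)\to b_e$, some
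$u'\geq u$ forces $a_e$ and not $b_e$, and necessarily $\pi(u')=\pt{y,z,w}$.
Thus $\pi$ is a p-morphism, and $W'$ is an upset of $W\setminus\{\rho\}$.

For $e\in E_0$ we have $u_0\nVdash b_e$. So in the same way $W'$ contains a
world of the form $\pt{y,z,z(y)(e)}$, which is minimal in its copy. A given
world has this form for at most $K$ of the $Km$ members of $E_0$. Hence $W'$
contains at least $m$ minimal elements of $W\setminus\{\rho\}$.

Suppose finally that a valuation $V$ on $W_0$ refutes some $B\in L$. For
$w\in W_0$ let $C_w$ be the conjunction of the variables forced at $w$ in $W$.
Substitute $\bigvee_{w\in V(x)}C_w$ for each variable $x$ of $B$. This
disjunction is forced at $u\geq u_0$ iff $\pi(u)\in V(x)$. As $\pi$ is a
p-morphism onto $W_0$, the resulting instance of $B$ fails at some
$u\geq u_0$. But it belongs to $L$, a contradiction.
\end{proof}

Three choices of $Q$ and $P$ now give the classification.

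\begin{theorem}\label{thm:list}
A logic has an analytic calculus of list rules if and only if it is $\Int$,
$\Dum$, $\HT$ or $\Cl$.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:positive}. Let $L$ have an analytic
calculus. We use Lemma~\ref{lem:represent} and (F1) throughout.

\emph{Case 1: $\neg p\lor\neg\neg p\notin L$.} Let $Q$ be the fork and fix
$m\geq2$. We prove by induction on $d$ that $T_{m,d}$ is an $L$-frame. The
point $T_{m,0}$ is an upset of the fork. For the step, let $P$ be the disjoint
union of $m$ copies of $T_{m,d}$, with $\alpha$ and $\beta$ the roots of two of
them. It is a host. For $v=\alpha$, take $w'=\alpha$ if $\alpha\leq w$ and
$w'=\beta$ otherwise, and take $w''=\alpha$ if $w=\alpha$ and $w''=\beta$
otherwise. The case $v=\beta$ is symmetric.

The set $W'$ of Proposition~\ref{prop:frame} is an upset of a disjoint union of
copies of $T_{m,d}$, and it includes at least $m$ of them entirely. Map $m$ of
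these onto the $m$ immediate subtrees of $T_{m,d+1}$. Map the part of $W'$
lying in any other copy identically into the first subtree, and map the root to
the root. This is a p-morphism onto $T_{m,d+1}$, which is therefore an
$L$-frame. By (F3), $L=\Int$.

\emph{Case 2: $\neg p\lor\neg\neg p\in L$ and $\Dum\not\subseteq L$.} Let $Q$
be the diamond, and let $P$ be $Q^+=\{\alpha,\beta,\gamma\}$ together with an
isolated point $\delta$. It is a disjoint union of upsets of $Q$, hence an
$L$-frame. It is a host. For $w\neq\delta$ take $w'=w''=w$. For $w=\delta$ take
$w'=w''=\beta$ if $v=\alpha$, and $w'=w''=\alpha$ otherwise; recall that
$\gamma$ is maximal.

Here $m=3$, while each connected component of $P$ has at most two minimal
elements. So $W'$ meets at least two connected components of the union of
copies. Send its part in one of them to $\alpha$, the rest of $W'$ to $\beta$,
and the root to the root. This is a p-morphism onto the fork. But the fork
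refutes $\neg p\lor\neg\neg p$, so this case does not occur.

\emph{Case 3: $\Dum\subseteq L$.} By (F4) it suffices to exclude that $L$ is
the logic of the $n$-chain with $n\geq3$. Let $Q$ be the $3$-chain
$\rho<\alpha<\gamma$. Let $P$ be the $n$-chain, with least element $\alpha$ and
greatest element $\gamma$. It is a host: take $w'=w''=w$ for $w\in Q^+$, and
$w'=\alpha$, $w''=\gamma$ for the other $w$. Now $W'$ includes a whole copy of
$P$. Identifying all the copies gives a p-morphism from $W'$ with its new root
onto the $(n+1)$-chain, which is thus an $L$-frame. But the formula $C_n$ from
the proof of Lemma~\ref{lem:represent} is valid on the $n$-chain and not on the
$(n+1)$-chain, a contradiction.
\end{proof}

\section{Handling bounded rules and Gentzen rules}

It remains to show that the special rules for $\Dum$ and $\HT$ cannot be
replaced by rules of a simpler format. For $\Dum$ we use a long cycle of
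implications. On a chain all of them can fail except one, and a bounded rule
cannot locate the exception.

\begin{proposition}\label{prop:dum}
$\Dum$ has no analytic calculus of bounded rules.
\end{proposition}

\begin{proof}
Suppose that $k$ bounds such a calculus, and let $N=(k+1)(2k+3)$. With
$p_{N+1}=p_1$, put
\[
B_i=p_i\to p_{i+1},\qquad D_0=\bot,\qquad D_i=D_{i-1}\lor B_i
\qquad(1\leq i\leq N).
\]
On a finite chain, if $p_i$ is forced at the fewest worlds, then $B_i$ is
forced everywhere. So $D_N\in\Dum$. Let $\Sigma=\Sub(D_N)$ and
$S_0=\{\F C\mid C\in\Sigma\}$. We get a contradiction by verifying the
hypothesis of Lemma~\ref{lem:open}. Call $i$ the \emph{position} of $p_i$,
$B_i$ and $D_i$, for $1\leq i\leq N$.

Let $Q$ be the chain $0<1<\dots<4N$, which $\Dum$ represents. We denote the
upset $\{v\mid v\geq t\}$ by $t$, so that $4N+1$ is the empty upset. Then
$t\lor t'=\min(t,t')$, and $t\to t'$ equals $t'$ whenever $t<t'$.

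Consider an instance over $\Sigma$ whose premise is included in $S_0$. The
values of the single subterms occupy at most $k$ positions. So some interval
$[r-k-1,r+k+1]\subseteq[1,N]$ contains none of these positions. Define
$h:\Sigma\to\Up(Q)$ by
\[
\begin{array}{ll}
h(p_i)=2N+((i-r-1)\bmod N),\qquad & h(B_i)=h(p_{i+1}),\\[2pt]
h(\bot)=4N+1, & h(D_i)=\min(h(D_{i-1}),h(B_i)).
\end{array}
\]
Since $h(p_{i+1})=h(p_i)+1$ for $i\neq r$, the map $h$ respects the main
connective of every formula except $B_r$. For $v\in Q$ let
\[
S_v=\{\T C\mid h(C)\leq v\}\cup\{\F C\mid h(C)>v\}.
\]
For $v<2N$ this is the set $S_0$ defined above. For $v\geq2N$ it is
$\Dum$-consistent. Indeed, it is realized at $v$ in the model on
$2N<\dots<4N$ that forces each $p_i$ from $h(p_i)$ on; in this model $p_{r+1}$
and $B_r$ are forced everywhere.

Let $j$ be an index of the instance. The values at $j$ of the subterms occupy
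at most $k$ positions. Choose $l\in[r-k-1,r-1]$ and $l'\in[r+1,r+k+1]$
different from all of them. For $c\in\{0,3N\}$ obtain $h_{j,c}$ from $h$ by the
following changes:
\[
p_i\mapsto c+i\ \ (l<i\leq l'),\qquad
B_i\mapsto c+i+1\ \ (l<i<l'),\qquad
D_i\mapsto c+1\ \ (l\leq i<l').
\]
The map $h_{j,c}$ respects the main connective of every formula whose position
is not $l$ or $l'$. Between $l$ and $l'$ this is read off the new values.
Outside $[l,l']$, neither the formula nor its immediate subformulas are
affected. Moreover $h_{j,c}$ agrees with $h$ on the values of the single
subterms. The values that were changed lay in $[2N,3N-1]$, so as numbers
\[
1\leq h_{j,0}(C)\leq h(C)\leq h_{j,3N}(C)\qquad(C\in\Sigma).
\]

Form a $Q$-instance with the index sets $I_\ell\times\{0,3N\}$. A list
metavariable $X$ receives $h_{j,c}(X_j)$ at $(j,c)$. A single metavariable with
value $C$ receives $h(C)$; if $C\notin\Sigma$, the metavariable occurs only in
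terms of empty lists, and any upset will do. Then a single term with value
$C\in\Sigma$ gets the value $h(C)$, and a list term with value $C$ at $j$ gets
the value $h_{j,c}(C)$ at $(j,c)$. The premise has only $\F$-formulas, with
values at least $1$, so the root realizes it.

By Proposition~\ref{prop:valid}, some $v$ realizes a conclusion. Let $S'$ be
the conclusion of the given instance produced by the same scheme. If
$\T C\in S'$ comes from an index $j$, then $h(C)\leq h_{j,3N}(C)\leq v$. If
$\F C\in S'$ comes from $j$, then $v<h_{j,0}(C)\leq h(C)$. The members coming
from single terms are in $S_v$ directly. Hence $S'\subseteq S_v$, so $S'$ is
included in $S_0$ or is $\Dum$-consistent.
\end{proof}

\begin{proposition}\label{prop:ht}
$\HT$ has no analytic calculus of Gentzen rules.
\end{proposition}

\begin{proof}
Suppose that $k$ bounds such a calculus. Let $C=p_1\land\dots\land p_{k+1}$ and
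\[
A=\neg C\to\neg p_1\lor\dots\lor\neg p_{k+1}.
\]
Then $A\in\HT$. Let $S_0$ give the sign $\T$ to $\neg C$ and the sign $\F$ to
all the other subformulas of $A$. Consider an instance over $\Sub(A)$ whose
premise is included in $S_0$. All the compound subterms of a Gentzen rule are
single, so some $\neg p_r$ is not the value of any of them. Let $S_1$ be the
set of the signed subformulas realized in the one-world model that forces every
$p_i$ except $p_r$. It is $\HT$-consistent and contains $\T\neg C$.

Let $Q$ be the $2$-chain $\rho<\alpha$. For $B\in\Sub(A)$, let the upset $h(B)$
contain $\rho$ iff $\T B\in S_0$, and $\alpha$ iff $\T B\in S_1$. The map $h$
respects $\bot$ and all the conjunctions and disjunctions. It also respects all
the implications except $\neg p_r$. Indeed, for $i\neq r$ we have
$h(p_i)=\{\alpha\}$ and $h(\neg p_i)=\emptyset$; we have $h(C)=\emptyset$ and
$h(\neg C)=Q$; and both $A$ and its consequent have the value $\{\alpha\}$.

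Apply $h$ to the formulas given to the metavariables. In the resulting
$Q$-instance every term has the value $h(B)$, where $B$ was its value before.
So $\rho$ realizes the premise. By Proposition~\ref{prop:valid}, some
conclusion of the given instance is included in $S_0$ or in $S_1$.
Lemma~\ref{lem:open} gives $A\notin\HT$, a contradiction.
\end{proof}

From Theorem~\ref{thm:list} and Propositions~\ref{prop:positive},
\ref{prop:dum} and~\ref{prop:ht} we obtain the rest of the classification.

\begin{theorem}\label{thm:bounded}
A logic has an analytic calculus of bounded rules if and only if it is $\Int$,
$\HT$ or $\Cl$. It has an analytic calculus of Gentzen rules if and only if it
is $\Int$ or $\Cl$.
\end{theorem}

\section{Conclusions}

For three formats of schematic two-signed rules, we have determined the
intermediate logics that have a finite calculus of correct rules with the
subformula property. There are two, three and four of them. The negative
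results allow any correct rule of the format, including cut, and require
subformula proofs only for single formulas. The calculi of
Figure~\ref{fig:rules} have the subformula property rule by rule, and they
close every inconsistent set. So the classification is the same under the weak
and the strong reading of the property. It is also the same whether branches
are indexed by single principal formulas or by tuples of them.

The multiple premise rule used in~\cite{Fiorino} is therefore needed for
Dummett logic, in the sense that no finite set of bounded rules can do its
work, and generalizing it to list rules brings no further logic. For every
logic but the four, a finite calculus has to relax the subformula property or
leave these formats. It may leave them by further signs, labels, hypersequents,
side conditions or global restrictions on proofs. Our theorems do not apply to
such devices, among which are the additional signs and the syntactical check
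of~\cite{Fiorino}.

Two questions remain open. The first is the classification when negations of
subformulas are allowed in proofs. Lemma~\ref{lem:shape} does not extend to
these formulas, so a different construction would be needed. The second is the
classification when a rule may open one branch for each subset of a list. Here
a small sample no longer accounts for all the conclusions.

\end{document}
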